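# Tower Lower Bounds for Sum-of-Squares Optimization with Uniform Denominators

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to bound the infimum of a polynomial is to homogenize it and to look for a sum-of-squares (SOS) certificate on the unit sphere. This paper shows that the degree required by this method has no elementary bound in the size of the data, even when the method is exact. For every large $n$, a quartic in $n$ variables is constructed with integer coefficients of size $O(n^2)$, quadratic growth and a unique nondegenerate minimizer. Its relaxation is exact at a finite order, but is infeasible at every order below a tower of exponentials of height proportional to $n$. Furthermore, when the number of variables is part of the input, no algorithm with elementary running time decides whether the relaxation is exact. The same bounds follow for Reznick's uniform denominators and for finite convergence of Lasserre's hierarchy on the sphere and on the ball.

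## I. INTRODUCTION

Lavaei, Sojoudi and Aghdam [1] minimize a polynomial, with no prior information on its minimizers, by homogenizing it and solving an SOS problem on the unit sphere. They prove that this gives a lower bound, and report that the bound was exact in all of their experiments. Their Remark 1 proposes to obtain the required degrees from existing estimates. This leaves two questions: can one tell when the bound is exact, and how large must the degree be when it is?

These questions also concern other basic tools of polynomial optimization:

- In Hilbert's 17th problem, they ask whether some power of $z_1^2+\cdots+z_n^2$ multiplies a given nonnegative form into an SOS, and which power [2].
- For Lasserre's hierarchy [3] on the sphere or the ball, they ask whether convergence is finite, and at which order.
- In real algebra, they ask whether a given point is a *bad point* of a form, that is, a zero of every multiplier that makes the form SOS [4].

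Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$. A function is *elementary* if it is bounded by a fixed number of iterated exponentials. It is proved here that, for quartics in $n$ variables with small integer coefficients, the first exact order can be finite and yet at least $\operatorname{tow}(\lfloor cn\rfloor)$, where $c>0$ is a constant (Theorem 1). It is also proved that exactness cannot be decided in elementary time (Theorem 2). The infimum itself is computable in elementary time by quantifier elimination. Hence the limit of the relaxation is provably harder to compute than the quantity it approximates.

Earlier results are reviewed in Section II. Section III shows that short systems of inclusions between lattice polyhedra can describe towers of exponentials. Section IV converts such systems into quartics and derives the main results. Examples and conclusions follow in Sections V and VI.

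## II. PRELIMINARIES

Let $f(z)$ be a quartic in $n$ variables with infimum $\alpha_*$. Define $\bar f(z,\mu)=\mu^4f(z/\mu)$ and $\rho=|z|^2+\mu^2$. Denote by $\alpha_r$ the supremum of all $\alpha$ for which

$$\bar f-\alpha\mu^4=(1-\rho)\phi_1+\phi_2, \tag{1}$$

where $\phi_1$ is a polynomial and $\phi_2$ is a sum of squares of polynomials of degree at most $r$. The supremum of the empty set is $-\infty$. The bound of [1, Theorem 2] is $\alpha_o=\sup_r\alpha_r\le\alpha_*$.

For strictly positive forms, certificates on the sphere exist by the theorems of Reznick [2] and Putinar [5], and their degrees are well understood [6]. The minimum of a positive definite integer quartic on the sphere is at worst doubly exponentially small in the size of the data [7]. Thus [2] gives a doubly exponential degree bound in this case. These estimates do not apply to (1) when the leading form of $f$ has nontrivial real zeros, since those zeros persist for every $\alpha$.

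In the presence of zeros, bad points can rule out a certificate [4]. They do not occur for ternary forms [8] or for quartics in three variables [9]. Finite convergence holds under second-order optimality conditions, which in the homogenized setting must also be imposed at infinity [10], [11]. The size of the first exact order has recently been studied in [12].

On the negative side, Reznick [13] showed that the exponent of a uniform denominator is not bounded by the degree and dimension alone. His argument lets the coefficients degenerate, so it is compatible with an elementary bound in their bit size. Vargas [14] proved that finite convergence of Lasserre's hierarchy is NP-hard to decide. Positivstellensatz refutations can require exponential degree [15], while unrestricted denominators admit an elementary degree bound [16]. The results below show that this elementary bound has no counterpart for uniform denominators, even among the forms for which they exist.

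Several known ideas enter the proof. Zero tests by complementary counters go back to Lipton [17], and counters were represented by monomials in the work of Mayr and Meyer [18]. Lazić and Schmitz [19] obtained tower lower bounds for counter systems in which a configuration can be split into a sum of two others. Their construction does not apply directly, because a Gram matrix provides averages instead of sums, and because the sets of configurations are replaced by their convex hulls. Section III overcomes both difficulties. The Newton polyhedron argument is in the style of [20], the form $E$ below is due to Choi and Lam [21], and squared slack variables are used as in the penalty function of [1].

## III. INCLUSIONS BETWEEN LATTICE POLYHEDRA

### A. Systems and their solutions

Let $\mathbb N=\{0,1,\dots\}$, and let $e_i$ denote the unit vector of the coordinate $i$. A *system* in dimension $m$, with an integer parameter $K\ge1$, consists of finitely many unknown sets, the requirement $0\in P_0$ for one of them, and finitely many relations of the following types, where $a\in\mathbb Z^m$:

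- *shift*: $P+a\subseteq Q$;
- *long shift*: $P+Ka\subseteq Q$;
- *split*: $P=Q\cup S$;
- *mean*: $2P\subseteq Q+S$, where $2P=\{2u:u\in P\}$.

Its *size* is $m$ plus the number of unknowns and relations plus the sum of all the norms $\|a\|_1$. The size does not depend on $K$.

A *discrete solution* assigns finite subsets of $\mathbb N^m$ to the unknowns so that all requirements hold. An *upper polyhedron* is a set $\operatorname{conv}(V)+\mathbb R_+^m$, where $V\subset\mathbb N^m$ is finite and possibly empty. A *polyhedral solution* assigns upper polyhedra, with a split read as $P=\operatorname{conv}(Q\cup S)$.

Three facts will be used repeatedly. First, in a split, every vertex of $P$ lies in $Q$ or in $S$. Second, a nonempty upper polyhedron is the set of points $u$ satisfying $\omega\cdot u\ge\min_P\omega$ for all $\omega\ge0$. Third, setting some coordinates to zero defines a face of each upper polyhedron. These faces satisfy all splits, all means, and all shifts whose vectors vanish on those coordinates.

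### B. Derived relations

Each relation introduced below abbreviates a bounded number of basic relations, with fresh auxiliary unknowns at each use. The symbol $*$ denotes a fresh unknown that occurs nowhere else.

For a vector $a$ with a negative entry, let $P\xrightarrow{a}Q$ stand for

$$P\subseteq L,\qquad L=L'\cup L'',\qquad L'+a\subseteq L,\qquad L''\subseteq Q.$$

**Lemma 1:** In a polyhedral solution of $P\xrightarrow{a}Q$, every $u\in P$ satisfies $u+\tau a\in Q$ for some real $\tau\ge0$. Conversely, if finite sets $P,Q\subset\mathbb N^m$ have this property with integers $\tau$, the auxiliary unknowns can be chosen to satisfy the relation discretely.

*Proof:* Assume $P\ne\emptyset$, and let $\omega\ge0$ satisfy $\omega\cdot a\le0$. Choose a vertex $u$ of $L$ that minimizes $\omega$ and, subject to this, minimizes a coordinate in which $a$ is negative. Then $u+a\notin L$, so $u\in L''\subseteq Q$. Hence $Q\neq\emptyset$ and $\min_L\omega\ge\min_Q\omega$. These $\omega$ are exactly the functionals bounded below on the polyhedron $Q-\mathbb R_+a$, which therefore contains $L$. For the converse, let $L$ consist of the points $u,u+a,\dots,u+\tau a$, with the last ones in $L''$ and the earlier ones in $L'$. ∎

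The threshold $P\subseteq\{k\ge K\}$ on a coordinate $k$ is expressed by $P-Ke_k\subseteq *$. By Lemma 1, the threshold $P\subseteq\{i+k\ge K\}$ is expressed by $P\xrightarrow{e_k-e_i}X$ and $X\subseteq\{k\ge K\}$.

A *register* is a group of four coordinates $(i,j,k,q)$. A point is *normal* if $j=0$ and $i+k=K$. It is then written $\langle i,q,w\rangle$, where $w$ collects the other coordinates. Let $\pi$ be the piecewise linear function on $[0,K]$ that equals $i(i+1)/2$ at the integers. It is convex, and its slope increases at each interior integer. For integers $0\le i\le K$, write

$$[i,w]=\langle i,\pi(i),w\rangle,\qquad P[i]=\{w:[i,w]\in P\}.$$

Consider the relations

$$P\xrightarrow{e_j-e_i\pm e_q}X,\qquad X\subseteq\{j+k\ge K\},\qquad X\xrightarrow{e_i-e_j}Y,\qquad Y\subseteq\{i+k\ge K\}.$$

Start from a normal point $\langle i,q,w\rangle\in P$. In each of the two moves, nonnegativity forces $\tau\le i$ and the threshold forces $\tau\ge i$. Hence $\langle i,q\pm i,w\rangle\in Y$.

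Define $\operatorname{Up}(P,Q)$ by taking the plus sign and adding $Y+e_i-e_k+e_q\subseteq Q$. Define $\operatorname{Down}(P,Q)$ by taking the minus sign and adding $Y-e_i+e_k\subseteq Q$. In a polyhedral solution, $Q$ then contains the image of each normal point of $P$ under the respective map

$$\langle i,q,w\rangle\mapsto\langle i+1,q+i+1,w\rangle,\qquad \langle i,q,w\rangle\mapsto\langle i-1,q-i,w\rangle. \tag{2}$$

In particular, $P$ has no normal point with $i=K$ in the first case, and none with $i=0$ in the second. Conversely, the relations can be satisfied discretely whenever all points of $P$ are normal and their images lie in $Q$. The maps (2) send $[i,w]$ to $[i\pm1,w]$.

Finally, let $\operatorname{Reset}(P,Q)$ stand for

$$P\subseteq D\subseteq\{i+k\ge K\},\quad D=D'\cup D'',\quad \operatorname{Down}(D',D),\quad D''\subseteq\{k\ge K\},\quad D''\subseteq Q.$$

**Lemma 2:** In a polyhedral solution of $\operatorname{Reset}(P,Q)$,

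$$\langle i,q,w\rangle\in P\quad\Longrightarrow\quad\langle0,q-\pi(i),w\rangle\in Q.$$

Conversely, the relation can be satisfied discretely if every point of $P$ has the form $[i,w]$ with $[0,w]\in Q$.

*Proof:* The normal points of $D$ form a face $D^\circ$, which may be assumed nonempty. Fix $\omega\ge0$ and put $\Phi=\omega\cdot(q-\pi(i),w)$. This function is concave on $D^\circ$ and nondecreasing along its recession directions. Hence the lexicographic minimum of $(\Phi,i)$ over $D^\circ$ is attained at a vertex $u$, which is a lattice point.

If $u\in D'$, its image under (2) lies in $D^\circ$ and has the same $\Phi$ and a smaller $i$, which is impossible. Thus $u\in D''$, so $u$ has $i=0$ and lies in $Q$. It follows that the upper polyhedron $Q^\circ=\{(q,w):\langle0,q,w\rangle\in Q\}$ is nonempty, and that $\Phi\ge\min_{Q^\circ}\omega$ on $D^\circ$. Since $\omega$ is arbitrary, the implication follows.

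For the converse, take $D=\{[i',w]:[i,w]\in P,\ 0\le i'\le i\}$, and split it according to whether $i'>0$. ∎

Call $P$ *pinned* if a relation $\operatorname{Reset}(P,Q)$ is imposed, possibly with $Q=*$. Then $i+k\ge K$ on $P$, and $q\ge\pi(i)$ at its normal points. For integer $i$, the point $(i,\pi(i))$ is extreme in the epigraph of $\pi$. This gives the following property.

**(P)** If $[i,w]$ is a proper convex combination of points of pinned polyhedra, then all of those points have the form $[i,w']$, with the same $i$. In particular, $P[i]$ is a face of a pinned polyhedron $P$.

### C. Removing one exponential

The next lemma is the main step. It is modeled on waiting for $K$ consecutive heads of a fair coin, which takes about $2^K$ trials but requires counting only up to $K$.

**Lemma 3:** A system $\mathcal S$ with parameter $2^K$ can be transformed, independently of the value of $K\ge1$, into a system $\mathcal S'$ with parameter $K$ and additional coordinates and unknowns, such that:

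i) if $\mathcal S$ has a discrete solution, so does $\mathcal S'$;

ii) in any polyhedral solution of $\mathcal S'$, the faces of the old unknowns on which the new coordinates vanish form a polyhedral solution of $\mathcal S$;

iii) the size increases by $O(1+\sigma)$, where $\sigma$ is the total size of the long shifts of $\mathcal S$, and the long shifts of $\mathcal S'$ have total size $O(1)$.

*Proof:* Let the long shifts be $P_\nu+2^Ka_\nu\subseteq Q_\nu$, for $\nu=1,\dots,p$. Add a register and $p$ flag coordinates, whose unit vectors are denoted by $d_\nu$. Keep the other relations, and replace the long shifts by

$$
\begin{aligned}
&P_\nu+d_\nu\subseteq I,\qquad I+Ke_k\subseteq M,\qquad \operatorname{Reset}(M,*),\qquad \operatorname{Reset}(U,*),\\
&M=M'\cup M'',\qquad M''\subseteq\{i\ge K\},\qquad 2M'\subseteq U+V,\qquad \operatorname{Reset}(V,M),\\
&\operatorname{Up}(U,B),\qquad B=B_1\cup\dots\cup B_p,\qquad B_\nu-d_\nu\subseteq *,\qquad B_\nu+a_\nu\subseteq M,\\
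&\operatorname{Reset}(M'',W),\qquad W-Ke_k\subseteq T,\qquad T=T_1\cup\dots\cup T_p,\qquad T_\nu-d_\nu+a_\nu\subseteq Q_\nu.
\end{aligned}
$$

Multiple unions are iterated splits. Statement (iii) is clear.

To prove (i), take a discrete solution of $\mathcal S$ and give its points zero new coordinates. For each $\nu$ and each $u\in P_\nu$, put $w=u+d_\nu$ and $a=a_\nu$. Then $w+\tau a\ge0$ for $0\le\tau\le2^K$, since this holds at both ends. Place

$$[i,\,w+(2^i-1)a]\ \text{ in } M\quad(0\le i\le K),$$

$$[i,\,w+(2^{i+1}-2)a]\ \text{ in } U,\qquad [i,w]\ \text{ in } V\quad(0\le i<K).$$

Let $M''$ contain the points of $M$ with $i=K$, and let $M'$ contain the others. Define $I,B,W,T$ as the images prescribed by their relations, and split $B$ and $T$ according to the flag. The mean relation holds because $2(2^i-1)=2^{i+1}-2$. The maps (2) give $B_\nu+a_\nu\subseteq M$, and the last shift produces $u+2^Ka\in Q_\nu$. The auxiliary unknowns exist by Section III-B.

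To prove (ii), note that the unchanged relations pass to the faces in question. Fix $\nu$, put $a=a_\nu$, and restrict all polyhedra to the face on which the other flags vanish. On this face $B_{\nu'}$ and $T_{\nu'}$ are empty for $\nu'\ne\nu$. Hence $B=B_\nu$ and $T=T_\nu$.

Let $u\in P_\nu$ have zero new coordinates. Then $w=u+d_\nu$ belongs to $M[0]$. The unknowns $M,U,V$ are pinned. For $i<K$, the vertices of the face $M[i]$ cannot lie in $M''$, so $M[i]\subseteq M'[i]$. Property (P), Lemma 2 and (2) now give

$$2M[i]\subseteq U[i]+V[i],\qquad V[i]\subseteq M[0],\qquad U[i]+a\subseteq M[i+1].$$

Thus every $M[i]$ is nonempty. For $\omega\ge0$, the numbers $m_i=\min_{M[i]}\omega$ satisfy

$$m_{i+1}-m_0\le2(m_i-m_0)+\omega\cdot a.$$

Consequently $m_K\le\omega\cdot(w+(2^K-1)a)$ for all $\omega\ge0$, and so $w+(2^K-1)a\in M[K]$.

Since $U[K]$ is empty, (P) shows that $M'[K]$ is empty. Hence $M[K]\subseteq M''[K]$. The last line of relations then yields $u+2^Ka\in Q_\nu$. ∎

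**Remark 1:** Applying Lemma 3 $h$ times turns a system $\mathcal S$ with parameter $\operatorname{tow}(h)$ into a system of size $O(|\mathcal S|+h)$ with parameter $1$. Its long shifts are then ordinary shifts.

## IV. THE RELAXATION OF AN UNCONSTRAINED QUARTIC

### A. Construction of the polynomial

Consider a system with parameter $1$. Break each shift into unit steps, with the positive steps first. Write each split as three inclusions, and write $P\subseteq Q$ as $P\subseteq Q\cup Q$. This preserves both kinds of solutions and changes the size by a constant factor. Let $N\ge1$ be the resulting number of inclusions, and put $\kappa=48N$.

Attach a symbol $\lambda_P$ to each unknown. Give each inclusion its own two variables $y,y'$ and the following quadratic *block*:

| Inclusion | Block |
|---|---|
| $P+e_l\subseteq Q$ | $\kappa\lambda_Q\,y^2-\lambda_P\,y'^2$ |
| $P-e_l\subseteq Q$ | $\kappa\lambda_Q\,y'^2-\lambda_P\,y^2$ |
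| $P\subseteq Q\cup S$ | $(\kappa\lambda_Q+\kappa\lambda_S-\lambda_P)\,y^2$ |
| $2P\subseteq Q+S$ | $\kappa\lambda_Q\,y^2+\kappa\lambda_S\,y'^2-2\lambda_P\,yy'$ |

With one more variable $y_0$, define integer quadratic forms $g_P$ by

$$\sum_P\lambda_Pg_P=\lambda_{P_0}y_0^2+\text{(the sum of all blocks)}. \tag{3}$$

Introduce further variables $x_1,\dots,x_m,s,t,b_1,b_2,v$, and two slack variables $\xi_P,\xi'_P$ for each unknown. Let $z$ collect all of these variables, including $y_0$ and the block variables. Let $z^*$ be the point with $s=1$ and all other coordinates zero. Put

$$G_P=g_P+\xi_P^2-\xi_P'^2,\qquad E=y_0^2b_1^2+y_0^2b_2^2+b_1^2b_2^2+v^4-4y_0b_1b_2v.$$

Put $\Delta_0=2s^2-\rho$, and attach $\Delta=sy'-x_ly$ to each shift by $\pm e_l$. Define $f$ through its homogenization

$$\bar f=E+\sum_PG_P^2+8\kappa\Big(v^4+v^2|\xi'|^2+\Delta_0^2+\sum_{\text{shifts}}\Delta^2\Big)+\mu^2|z-\mu z^*|^2. \tag{4}$$

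The number $n$ of variables is linear in the size of the system, and the coefficients are integers of size $O(n^2)$. The arithmetic-geometric mean inequality gives $E\ge0$. Therefore

$$f(z^*)=0,\qquad f(z)\ge|z-z^*|^2, \tag{5}$$

and $\alpha_*=0$ for every system.

### B. From a discrete solution to a certificate

**Lemma 4:** If the system has a discrete solution, then $\bar f$ is SOS modulo $1-\rho$.

*Proof:* Call $(P,u)$ a *position* if $u\in P$. For each inclusion with $P$ on its left side, choose the one or two positions that witness it for $u$. These are $(Q,u\pm e_l)$ for a shift, $(Q,u)$ or $(S,u)$ for a union, and $(Q,u'),(S,u'')$ with $u'+u''=2u$ for a mean.

Let $A$ be the matrix that sends each position to the sum of its witnesses, of which there are at most $2N$. Let $\delta$ be the unit vector of $(P_0,0)$, and define

$$\gamma=2\sum_{p\ge0}(4N)^{-p}A^p\delta,\qquad \lambda_P=\sum_{u\in P}\gamma_{P,u}\,x^{2u}.$$

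The weights $\gamma_{P,u}$ are nonnegative, their sum is at most $4$, and $\gamma_{P_0,0}\ge2$. Moreover,

$$\kappa\gamma\ge12A\gamma\quad\text{entrywise}. \tag{6}$$

Write $F\preceq F'$ if $F'-F$ is SOS modulo $1-\rho$. This relation is preserved by multiplication with an SOS, and the square of any monomial is $\preceq1$. Hence $0\preceq\lambda_P\preceq4$ and $\sum\lambda_P^2\preceq16$. Modulo $1-\rho$, one has $y'=2s(x_ly+\Delta)-\Delta_0y'$ and $x_ly=sy'-\Delta$. It follows that

$$y'^2\preceq12(x_l^2y^2+\Delta^2+\Delta_0^2),\qquad x_l^2y^2\preceq2y'^2+2\Delta^2.$$

The four kinds of blocks can now be estimated by means of (6):

- The polynomial $\kappa\lambda_Q-12x_l^2\lambda_P$ has nonnegative coefficients, so a block of the first kind is $\succeq-48(\Delta^2+\Delta_0^2)$.
- The polynomial $\frac\kappa2x_l^2\lambda_Q-\lambda_P$ has nonnegative coefficients, so a block of the second kind is $\succeq-4\kappa\Delta^2$.
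- A block of the third kind is a nonnegative combination of squared monomials.
- A block of the fourth kind is $\succeq\sum_u\gamma_{P,u}(x^{u'}y-x^{u''}y')^2\succeq0$.

Put $Z=\Delta_0^2+\sum\Delta^2$. By (3),

$$\sum\lambda_PG_P\succeq2y_0^2-4\kappa Z-4|\xi'|^2.$$

Completing squares gives

$$
\begin{aligned}
\sum G_P^2&=\sum(G_P-\lambda_Pv^2)^2+2v^2\sum\lambda_PG_P-v^4\sum\lambda_P^2\\
&\succeq4y_0^2v^2-8\kappa Z-8v^2|\xi'|^2-16v^4.
\end{aligned}
$$

Substitution into (4) yields

$$\bar f\succeq E+4y_0^2v^2=y_0^2b_1^2+y_0^2b_2^2+v^4+(b_1b_2-2y_0v)^2\succeq0.\qquad∎$$

### C. From a certificate to a polyhedral solution

For a polynomial $\lambda(x)$, put $\Gamma(\lambda)=\frac12\operatorname{conv}(\operatorname{supp}\lambda)+\mathbb R_+^m$, with $\Gamma(0)=\emptyset$. One has $\Gamma(\lambda\lambda')=\Gamma(\lambda)+\Gamma(\lambda')$ and $\Gamma(\lambda+\lambda')\subseteq\operatorname{conv}(\Gamma(\lambda)\cup\Gamma(\lambda'))$.

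**Lemma 5:** If $\lambda\ge0$ near the origin, the vertices of $\Gamma(\lambda)$ are lattice points. If $0\le\lambda\le\lambda'$ near the origin, then $\Gamma(\lambda)\subseteq\Gamma(\lambda')$.

*Proof:* Assume $\lambda\ne0$. For $\omega>0$ and generic $\beta\in\mathbb R^m$, substitute $x_l=\beta_l\varepsilon^{\omega_l}$. As $\varepsilon\downarrow0$, the order of $\lambda$ is $2\min_{\Gamma(\lambda)}\omega$. If $\omega$ exposes a vertex, the leading coefficient is a multiple of a single monomial in $\beta$. It is nonnegative for all signs of $\beta$, so its exponent is even. The second statement follows by comparing the orders of $\lambda$ and $\lambda'$ for every $\omega$. ∎

Let $\zeta$ be the point of the unit sphere with $s=t=1/\sqrt2$. All its other coordinates vanish, including $\mu$.

**Lemma 6:** Let $\psi$ be a polynomial with $\psi(\zeta)\ne0$, and let $\alpha\in\mathbb R$. Assume that

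$$\psi\,(\bar f-\alpha\mu^4)=\sum_jH_j^2$$

on the unit sphere, where $\deg H_j\le r$. Then the system has a polyhedral solution all of whose vertices satisfy $\|u\|_1\le r$.

*Proof:* The argument has four steps.

*1) Reduction to a quartic form with parameters.* Set $\mu=0$. Then $\psi\ge0$ on the remaining sphere, because $\bar f>0$ on a dense subset of it. By homogeneity, the identity may be rescaled to the sphere $\rho=2$. Modulo $\rho-2$, write $H_j=H'_j+tH''_j$, with $H'_j,H''_j$ free of $t$. Averaging over the sign of $t$ turns the right side into $\sum H_j'^2+t^2\sum H_j''^2$.

Now set $s=1$, and set $y'=x_ly$ in each shift block. Let $\eta$ denote the remaining variables other than $x$ and $t$. Then $\Delta_0$ and all $\Delta$ vanish, $t^2=1-|x|^2+O(|\eta|^2)$, and $\bar f$ becomes

$$F(x,\eta)=E+\sum G_P^2+8\kappa(v^4+v^2|\xi'|^2),$$

which is homogeneous of degree four in $\eta$.

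Fix $|x|<1$, replace $\eta$ by $\varepsilon\eta$, and let $\varepsilon\to0$. The parts of $H'_j,H''_j$ of degree less than two in $\eta$ must vanish. The terms of order $\varepsilon^4$ give

$$\psi_0(x)F(x,\eta)=\sum_j\theta_j(x)\,J_j(x,\eta)^2\qquad(|x|<1). \tag{7}$$

Here $\psi_0\ge0$ is continuous with $\psi_0(0)>0$, and each $\theta_j$ is $1$ or $1-|x|^2$. Each $J_j$ is a quadratic form in $\eta$ with coefficients in $\mathbb R[x]$. Its coefficient at a monomial is denoted by $J_j[\cdot]$.

*2) The monomial $y_0v$ must occur.* The monomials $b_1^4,b_2^4$ are absent from $F$, so $J_j[b_1^2]=J_j[b_2^2]=0$. Since $b_1^2v^2,b_2^2v^2$ are also absent, it follows that $J_j[b_1v]=J_j[b_2v]=0$. The coefficients of $b_1^2b_2^2$ and $y_0b_1b_2v$ in (7) therefore give

$$\sum\theta_jJ_j[b_1b_2]^2=\psi_0,\qquad \sum\theta_jJ_j[b_1b_2]\,J_j[y_0v]=-2\psi_0.$$

By the Cauchy-Schwarz inequality,

$$\sum\theta_jJ_j[y_0v]^2\ge4\psi_0. \tag{8}$$

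*3) Extraction of the multipliers.* Set $b_1=b_2=0$ and write $J_j=J_{j0}+vJ_{j1}+v^2J_{j2}$. Setting $v=0$ in (7) shows that $J_{j0}$ vanishes at all real common zeros of the forms $G_P$. This implies

$$J_{j0}=\sum_PJ_j[\xi_P^2]\,G_P.$$

Indeed, the difference of the two sides has degree at most one in each $\xi_P$. On the nonempty open set where all $\xi_P'^2>g_P$, it vanishes at $\xi_P=\pm(\xi_P'^2-g_P)^{1/2}$ for every choice of signs. Hence it is zero.

Define

$$\lambda_P=-2\sum_j\theta_jJ_j[v^2]\,J_j[\xi_P^2].$$

These are polynomials in $x$ of degree at most $2r$, because the two coefficients involved have degree at most $r-2$. The coefficient of $v^2$ in (7) reads

$$\sum_j\theta_jJ_{j1}^2=\sum_P\lambda_PG_P+8\kappa\psi_0|\xi'|^2.$$

The coefficient of $\xi_P^2$ shows that $\lambda_P\ge0$ for $|x|<1$. The coefficient of $y_0^2$, together with (8), shows that $\lambda_{P_0}(0)>0$. Setting $\xi=\xi'=0$ shows that the form (3) is nonnegative.

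*4) Passage to polyhedra.* The blocks involve disjoint variables, so each of them is nonnegative. Recall that $y'=x_ly$ in the shift blocks. For the four kinds of inclusions, one obtains respectively

$$x_l^2\lambda_P\le\kappa\lambda_Q,\qquad \lambda_P\le\kappa x_l^2\lambda_Q,\qquad \lambda_P\le\kappa(\lambda_Q+\lambda_S),\qquad \lambda_P^2\le\kappa^2\lambda_Q\lambda_S.$$

By Lemma 5, the sets $\Gamma(\lambda_P)$ are upper polyhedra satisfying all the inclusions. Moreover $0\in\Gamma(\lambda_{P_0})$, and $\deg\lambda_P\le2r$ gives the bound on the vertices. ∎

### D. The order of exactness and its decision problem

**Theorem 1:** There is a constant $c>0$ such that, for every sufficiently large $n$, some quartic $f$ in $n$ variables, with integer coefficients of size $O(n^2)$, has the following properties:

i) $f$ satisfies (5), so that $\alpha_*=0$ is attained at a unique nondegenerate minimizer;

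ii) $\alpha_r=0$ for all sufficiently large $r$;

iii) $\alpha_r=-\infty$ for all $r<\operatorname{tow}(\lfloor cn\rfloor)$.

*Proof:* Let $K=\operatorname{tow}(h)$, and consider the one-dimensional system

$$0\in P_0,\qquad P_0+K\subseteq Q,\qquad Q-K\subseteq *.$$

It has a discrete solution, and every polyhedral solution has $Q=[K,\infty)$. Apply Remark 1 and form the polynomial (4), which has $O(h)$ variables. Choose $h=\lfloor cn\rfloor$ with $c$ small, and add unused coordinates $x_l$ to obtain exactly $n$ variables.

Statement (ii) follows from Lemma 3(i) and Lemma 4. By Lemma 3(ii), in every polyhedral solution of the final system the half-line $[K,\infty)$ is a face of $Q$. Hence $Q$ has a vertex of norm $K$. By Lemma 6 with $\psi=1$, identity (1) has no solution, for any $\alpha$, when $r<K$. ∎

The class TOWER consists of the problems decidable in time $\operatorname{tow}(p(L))$ on inputs of length $L$, for some elementary function $p$. Hardness refers to reductions computable in elementary time. By the time hierarchy theorem, a TOWER-hard problem has no algorithm with elementary running time [22].

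**Theorem 2:** For integer quartics satisfying (5), with the number of variables part of the input, it is TOWER-hard to distinguish between the following cases:

a) $\alpha_r=\alpha_*$ for some $r$;

b) $\alpha_r=-\infty$ for all $r$.

In particular, the equality $\alpha_o=\alpha_*$ cannot be decided in elementary time.

*Proof:* Take an instance of a problem in TOWER. Minsky's simulation of Turing machines [23] produces, in elementary time, an integer $h$ in unary and a deterministic two-counter machine. Started with zero counters, the machine keeps both counters at most $K=\operatorname{tow}(h)$. It enters an idle loop if the answer is yes, and halts if the answer is no.

Form a system with parameter $K$ and two registers, one for each counter. Introduce an unknown $X_\ell$ for each instruction $\ell$, and pin it in both registers. Impose $P_0+K(e_{k_1}+e_{k_2})\subseteq X_1$, where instruction $1$ is the initial one. Translate the instructions as follows, using the register of the counter concerned:

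- "Increment and go to $\ell'$" becomes $\operatorname{Up}(X_\ell,X_{\ell'})$.
- "If zero go to $\ell'$, otherwise decrement and go to $\ell''$" becomes $X_\ell=Y\cup Y'$, $Y\subseteq\{k\ge K\}$, $Y\subseteq X_{\ell'}$ and $\operatorname{Down}(Y',X_{\ell''})$, with fresh $Y,Y'$.
- "Halt" becomes $X_\ell-e_{k_1}\subseteq X_\ell$, which forces $X_\ell=\emptyset$.

Encode a counter value $i$ by the register value $(i,0,K-i,\pi(i))$. If the machine does not halt, the codes of its finitely many configurations give a discrete solution.

Conversely, consider a polyhedral solution. The initial code lies in $X_1$. By (P), a code that lies in $X_\ell$ is a vertex of $X_\ell$. At a zero test it therefore lies in $Y$ or $Y'$. It cannot lie in $Y$ if $i>0$, or in $Y'$ if $i=0$. By induction, the code of every configuration of the run lies in the corresponding $X_\ell$. Hence the machine does not halt.

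Apply Remark 1 and form (4). Lemmas 3 and 4 give case (a) for a yes instance. Lemmas 3 and 6 give case (b) for a no instance. ∎

**Corollary 1:** Let $\bar f$ be the form constructed in Theorem 1, and put $K=\operatorname{tow}(\lfloor cn\rfloor)$.

i) Some $\rho^p\bar f$ is SOS. However, every form $\psi$ with $\psi(\zeta)\neq0$ for which $\psi\bar f$ is SOS has degree at least $2K-4$. This covers all positive definite multipliers.

ii) Lasserre's hierarchy for minimizing $\bar f$ on the unit sphere has finite convergence, but has no certificate of the minimum at an order below $K$.

iii) The same holds for an integer quartic on the unit ball of $\mathbb R^n$, described by its usual quadratic inequality.

For integer quartics in an arbitrary number of variables, the existence of each of these three kinds of certificates is TOWER-hard to decide. So is the question whether a given rational projective point is a bad point of a nonnegative quartic form.

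*Proof:* The minimum of $\bar f$ on the sphere is $0$, so (ii) and the degree bound in (i) follow from Lemmas 4 and 6, as in Theorem 1. Averaging a certificate over $(z,\mu)\mapsto-(z,\mu)$ gives one in which each squared polynomial is even or odd. Homogenizing it with powers of $\rho$ shows that some $\rho^p\bar f$ is SOS.

For (iii), note that $\bar f$ is even in $t$. Let $z'$ denote its other $n$ variables, and substitute $t^2=1-|z'|^2$. Averaging over the sign of $t$ turns a certificate on the sphere into one of the form $\sigma_0+(1-|z'|^2)\sigma_1$, with $\sigma_0,\sigma_1$ SOS. Replacing $1-|z'|^2$ by $t^2$ reverses this step without raising the degree.

The same arguments apply to the instances of Theorem 2. In case (b), Lemma 6 excludes every multiplier that is nonzero at $\zeta$. ∎

**Remark 2:** The condition $\psi(\zeta)\neq0$ is essential. The form $\bar f-E$ is SOS, and

$$(b_1^2+b_2^2)E=\big((b_1^2+b_2^2)y_0-2b_1b_2v\big)^2+b_1^2(b_2^2-v^2)^2+b_2^2(b_1^2-v^2)^2.$$

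Hence every form (4) has a quadratic multiplier that vanishes at $\zeta$. No lower bound is claimed for unrestricted denominators.

## V. ILLUSTRATIVE EXAMPLES

**Example 1:** The system $0\in P_0$, $P_0-e_1\subseteq P_0$ has no polyhedral solution. Here $N=1$, $\kappa=48$ and $g_{P_0}=y_0^2+48y'^2-y^2$. Formula (4) gives a quartic in eleven variables that satisfies (5), and Lemma 6 shows that $\alpha_o=-\infty$. Thus the bound of [1, Theorem 2] can fail for a coercive polynomial with one nondegenerate minimizer.

**Example 2:** Take $K=3$ in Lemma 3. The pairs $(i,q)$ occurring in $M$ are $(0,0),(1,1),(2,3),(3,6)$, and the corresponding displacements are $0,a,3a,7a$. The last shift produces $8a$. The coordinate $q$ is what makes the mean relation rigid. Without it, a point with $i=1$ could be the mean of points with $i=0$ and $i=2$. With it, such a mean has $q\ge3/2$, whereas the point in question has $q=1$.

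**Example 3:** The second relaxation of [1], given in its Theorem 3, maximizes $\alpha$ subject to

$$\bar f+\varepsilon-\alpha(\mu^4+\varepsilon^2)=(1-\rho)\phi_1+\phi_2,$$

with $\phi_1,\phi_2$ SOS and $\varepsilon>0$. Apply it to any form (4). By Putinar's theorem [5], the positive polynomial $E+\varepsilon$ equals $\sigma_0+(1-y_0^2-b_1^2-b_2^2-v^2)\sigma_1$ for some SOS polynomials $\sigma_0,\sigma_1$. The factor in parentheses is $1-\rho$ plus an SOS, and $\bar f-E$ is SOS. Hence $\alpha=0$ is feasible at an order that depends only on $\varepsilon$. Evaluation at $(z^*,1)/\sqrt2$ shows that every feasible $\alpha$ is at most $4\varepsilon$. The perturbed relaxation therefore solves these problems to accuracy $4\varepsilon$ at an order independent of $n$, although the unperturbed one can be infeasible up to a tower.

## VI. CONCLUSIONS

The homogenized SOS relaxation of an unconstrained quartic was studied in the case where the leading form has real zeros. Newton polyhedra of Gram entries were shown to simulate counter machines whose counters reach a tower of exponentials. As a result, the first exact order can be a tower of height linear in the number of variables, and exactness is TOWER-hard to decide. Both conclusions extend to uniform denominators and to Lasserre's hierarchy on the sphere and the ball. No matching upper bound is proved here. On the constructed instances, the obstruction disappears under the perturbation of [1], or when the multiplier is allowed to vanish.
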